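# Optimal 0-extensions on a surface, for all metrics at once

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a connected graph with positive edge weights, $k$ terminal nodes and a metric on the terminals, the *0-extension problem* asks for a cheapest assignment of nodes to terminals. Each edge pays its weight times the distance between the terminals assigned to its ends. Equal distances give the multiterminal cut problem. We prove two theorems for graphs embedded in a surface of Euler genus $g$. The first says that some optimal solution is bounded, in the dual graph, by at most $F(k,g)$ paths and cycles, where $F$ is independent of the graph, the weights and the metric. The second gives, for fixed $k$ and $g$, a polynomial time algorithm that is not told the metric and lists a collection containing an optimal solution for every metric. In particular, for fixed $k$ and $g$ the problem is polynomial when the metric is part of the input. The proof uses compactness and gives no explicit value for $F$.

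## 1

Consider a connected graph $G=(V,E)$ with positive edge weights $w$, a set $V'\subseteq V$ of $k\ge2$ *terminals*, and a metric $d$ on $V'$. Distinct terminals may be at distance zero. An *extension* is a map $f:V\to V'$ that fixes every terminal. We call $f(v)$ the *label* of $v$. The *0-extension problem* is to find an extension that minimizes
$$\operatorname{cost}(f)=\sum_{uv\in E}w(uv)\,d(f(u),f(v)).$$

When all distances equal 1, this is the multiterminal cut problem. Dahlhaus et al. [3] showed that it is NP-hard for $k=3$, but polynomial on planar graphs for fixed $k$. Hartvigsen [6] described the planar optima by means of spanning forests, Gomory–Hu cuts and a matroid. Klein and Marx [11] reduced the exponent to $O(\sqrt k)$, which is best possible under the Exponential Time Hypothesis [12]. Colin de Verdière [2] treated multicuts and other surfaces. These algorithms share one starting point. Every region of an optimal solution contains a terminal, so Euler's formula bounds the topology of the solution. In the plane there are at most $2k-4$ branch nodes.

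For other metrics, the problem on arbitrary graphs was classified by Karzanov [9, 10] and Hirai [8]. It is polynomial for the orientable modular metrics and NP-hard for all others. On planar graphs, Calinescu, Karloff and Rabani [1] gave a constant factor approximation. The exact planar methods do not carry over, because an optimal solution may have regions without terminals.

Our first result is that the topology is nevertheless bounded, by a function of $k$ and the genus alone. The main difficulty is to make the bound independent of the metric. The distances may have very different orders of magnitude, and triangle inequalities may be arbitrarily close to equality. A slight saving on one expensive boundary might therefore pay for a great many cheap ones. We show that this cannot go on indefinitely.

Our second result depends on this independence. Gomory and Hu [5] found a small collection of cuts that contains a minimum cut for every pair of nodes, and Hassin [7] bounded the size of such collections for multiterminal cuts. We construct a collection of polynomial size that serves all metrics on the terminals simultaneously.

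Several tools are borrowed. Comparison with a cone, and the study of a minimizer at smaller and smaller scales, come from the regularity theory of immiscible fluids; see Morgan [13]. The cycles in Section 5 are of the edge-short kind used in [6]. The algorithm combines the cut graphs of [2], an enumeration of crossing numbers in the manner of Schrijver [14], and the uncrossing of cuts in [5].

Section 2 states the two theorems, and Section 3 derives the second from the first. Sections 4 and 5 reduce the first theorem to a bound on the number of scales seen from one node. Section 6 passes to a limit of counterexamples. Sections 7 and 8 compare a solution with a minimum cost flow, and Section 9 completes the proof.

## 2

Throughout, $G$ is embedded in a closed surface $\Sigma$ of Euler genus $g$, and all its faces are discs. The planar case is $g=0$. We write $n=|V|+|E|$ and let $G^d$ be the dual graph.

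The *boundary* $K(f)$ of an extension is the subgraph of $G^d$ formed by the edges whose ends in $G$ have different labels. It has no node of degree 1. It splits uniquely into *walls*: the components that are cycles, and the paths (possibly closed) that join nodes of degree at least 3 through nodes of degree 2. Each *region*, that is, each component of $\Sigma\setminus K(f)$, carries one label.

**Example.** Let $V'=\{a,b,c,z\}$, where $z$ is at distance 1 from the other terminals and these are at distance 2 from each other. Let $G$ have unit edges $ua,ub,uc,az$. The only optimal extension has $f(u)=z$, and the region of $u$ contains no terminal.

**Theorem 2.1.** *For all $k$ and $g$ there is a number $F(k,g)$ with the following property. For every $G$ as above with $k$ terminals, and every metric $d$, some optimal extension has at most $F(k,g)$ walls.*

**Theorem 2.2.** *Fix $k$ and $g$. There is a polynomial time algorithm that takes $G$, $w$ and $V'$ as above and lists a collection of extensions containing an optimal extension for every metric on $V'$.*

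**Corollary 2.3.** *For fixed $k$ and $g$, the 0-extension problem on these graphs is solvable in polynomial time, with the metric given as input.*

**Observation 2.4.** The algorithm uses $F(k,g)$ as a built-in constant. We obtain no explicit value for this constant, and hence none for the degree of the polynomial.

## 3

In this section we deduce Theorem 2.2 from Theorem 2.1. Put $F=F(k,g)$. The *length* of a curve on $\Sigma$ is the total weight of the edges of $G$ that its interior crosses, counted with multiplicity.

**Proposition 3.1** (Colin de Verdière [2, Proposition 4.1]). *Given $t$ nodes of $G$, one can compute in polynomial time a graph $R$ on $\Sigma$ with $O(g+t)$ nodes and edges, such that the given nodes are nodes of $R$, every edge of $R$ is a shortest curve, and $\Sigma\setminus R$ is an open disc.*

We apply this to $V'\cup J$, where $J$ is a set of nodes of $G^d$. To do so, attach each point of $J$ to $G$ by a temporary pendant edge. This changes no distance.

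Cutting along $R$ gives a closed disc $\Delta$. Its boundary consists of open segments, which are copies of edges of $R$, and points, which are copies of nodes. We call all of these *sides*.

A *drawing* is a system of internally disjoint simple curves with ends in $J$, whose interiors avoid the nodes of $G$ and $R$. We again call these curves walls. The graph $R$ cuts them into *chords* of $\Delta$. A drawing is *reduced* if no chord has both ends on one side. Its *table* lists the number of chords between each pair of sides. Since chords do not cross, the table of a reduced drawing determines their order along every side. It therefore determines the walls, the regions, and the region of each terminal.

Cutting $G$ along $R$ gives a graph $G_\Delta$ in which each piece of an edge keeps the full weight of that edge. The points where $G_\Delta$ meets $\partial\Delta$ are its *boundary nodes*. For two other points $a,b\in\partial\Delta$, let $c(a,b)$ be the minimum weight of a cut of $G_\Delta$ that separates the boundary nodes on one $a$–$b$ arc from those on the other. Every chord from $a$ to $b$ has length at least $c(a,b)$.

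**Algorithm.** All-metrics collection.

*Input:* The embedded graph $G$, the weights $w$ and the terminals $V'$.

*Output:* A collection of extensions.

*Step 1:* For each set $J$ of at most $2F$ nodes of $G^d$, compute $R$. Carry out Steps 2–4 for each table, with entries $O(n)$, of a reduced drawing with at most $F$ walls.

*Step 2:* Treat each wall $W$ separately. For each of its crossings with $R$, choose a point on the edge crossed, so as to minimize the sum of $c$ over the chords of $W$. Call the minimum $\ell(W)$. Keep all chosen points distinct.

*Step 3:* On each edge of $R$, reassign the chosen points to the crossings so that the crossings occur in the order dictated by the table.

*Step 4:* Fix a further point of $\partial\Delta$. For each chord, find the inclusion-minimal minimum cut shore for the arc that avoids this point. Then take each labeling of the regions that gives every terminal its own label. Give each node of $G$ the label just inside the innermost chord whose shore contains it, or the label at the fixed point if there is no such chord. Output this extension.

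*End.*

**Proof of Theorem 2.2.** There are polynomially many sets $J$ and tables, and a table is checked by laying out and tracing its chords. Step 2 is a shortest path computation, since only the position of a point among the crossings of $R$ with $G$ matters. So the running time is polynomial.

We first show that each wall $W$ still has sum $\ell(W)$ after Step 3. Suppose two chords chosen in Step 2 have alternating ends. They must have ends on a common segment, since the table comes from a drawing. Exchange these two ends. The table is unchanged, and the total of $c$ does not increase, by the submodularity and symmetry of cuts. The total Euclidean length of the chords, drawn straight in a round disc, decreases. So the exchanges terminate, and they end with the system of Step 3. Its total is at most $\sum_W\ell(W)$, while each wall contributes at least $\ell(W)$. Hence equality holds for every wall.

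By the same cut inequalities, the minimal shores in Step 4 are nested for nested arcs and disjoint for disjoint arcs. The labeling is thus well defined, and copies of one point of $\Sigma$ receive the same label. Let $d(W)$ be the distance between the labels on the two sides of $W$. By the triangle inequality, the extension costs at most $\sum_W d(W)\ell(W)$, for every metric $d$.

Now fix $d$ and take $f$ from Theorem 2.1. Let $J$ consist of the nodes of degree at least 3 in $K(f)$ and one node from each cycle component. Then $K(f)$ can be drawn with $O(n)$ crossings with $R$. An innermost chord with both ends on one segment can be pushed across that segment. This does not lengthen its wall, since the edges of $R$ are shortest curves. An innermost chord with both ends at one point encloses no terminal and can be erased.

We arrive at a labeled reduced drawing with
$$\sum_W d(W)\operatorname{length}(W)\le\operatorname{cost}(f).$$
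Its table and labeling are considered by the algorithm. Since $\ell(W)\le\operatorname{length}(W)$, the corresponding output is optimal. □

## 4

We now begin the proof of Theorem 2.1. A *$\kappa$-network* is a connected graph $K$ with minimum degree at least 3 and positive edge lengths $w$, together with the following data.

- $K$ is embedded, with disc faces, in a surface of Euler genus at most $\kappa$. At least one and at most $\kappa$ faces are *pinned*.
- The faces carry a labeling $f$ by the points of a metric space with at most $\kappa$ points and positive distances. The *tension* $\tau(e)$, which is the distance between the labels on the two sides of $e$, is positive for every edge.
- Every other labeling that agrees with $f$ on the pinned faces has strictly greater cost $\sum_e w(e)\tau(e)$.

**Proposition 4.1.** *The number of edges of a $\kappa$-network is bounded by a function of $\kappa$.*

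We will use a consequence of Euler's formula. Suppose a connected graph lies on a surface of Euler genus $g$. Replacing a face that has Euler genus $g'$ and $b$ boundary circles by $b$ discs lowers the genus of the surface by $g'+2b-2$. This is at least $b$ unless the face is a disc. Hence:

(4.1) The faces that are not discs have at most $g$ boundary circles in all.

**Proof of Theorem 2.1, given Proposition 4.1.** The costs of two distinct extensions are distinct polynomials in $(w,d)$. To see this, look at an edge where the extensions agree at just one end. After a small perturbation we may therefore assume that all distances are positive and that the optimum $f$ is unique. This $f$ is also optimal for the original data. It has the following property.

(4.2) No terminal-free disc or annulus meets $K(f)$ if its boundary avoids $K(f)$ and carries a single label.

Otherwise we could erase the walls inside it and lower the cost.

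Take a thin neighborhood of each component of $K(f)$. Choose one of its boundary circles that lies in a face of that component containing a terminal. By (4.2), no chosen circle bounds a terminal-free disc. By the usual Euler characteristic count, the circles fall into $O(k+g)$ parallel families, in which consecutive circles bound terminal-free annuli. No family has three circles with the same label, since the annulus between the outer two would contradict (4.2). Thus $K(f)$ has $O(k(k+g))$ components.

Consider a component that is not a cycle, and suppress its nodes of degree 2. By (4.2), each of its faces that is a terminal-free disc carries a single label. Replace every other face by pinned discs, one for each boundary circle, labeled as that circle is. By (4.1) and the uniqueness of $f$, the result is a $(k+g)$-network. Its edges are the walls of the component. □

## 5

Let $K$ be a $\kappa$-network. A face of a connected subgraph is *plain* if it is a disc containing no pinned face, and *essential* otherwise. By (4.1), the essential faces have at most $2\kappa$ boundary circles in all.

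Suppose the node set $X$ induces a connected subgraph $K[X]$. The *hull* of $X$ is the union of $K[X]$ and its plain faces. The *filling* of $X$ is the set of nodes in its hull, and $X$ is *filled* if it equals its filling. Hulls increase with $X$.

Fix a node $x$ and write $|v|$ for the distance from $x$ to $v$ in $K$. Subdivide each edge at its farthest point from $x$, if that point is interior. Distance from $x$ is then monotone along every edge. Define:

- $B_\rho=\{v:|v|\le\rho\}$;
- $N(\rho)$, the number of edges with exactly one end in the hull of $B_\rho$;
- $\nu(\rho)$, the sum of $\rho$ and the length of the part of $K$ that lies in this hull or within distance $\rho$ of $x$.

The function $\nu$ is increasing, and between its jumps it has slope $1+N(\rho)$.

**Proposition 5.1.** *There is $C=C(\kappa)\geq1$ such that $\nu(\rho)\le C\rho(1+N(\rho))$ for all $\rho>0$.*

**Proof.** Take a shortest path tree of $K[B_\rho]$ from $x$. The non-tree edges connect the faces of $K[B_\rho]$. Among them choose a spanning forest on these faces, with exactly one essential face in each tree. By Euler's formula, fewer than $3\kappa$ non-tree edges remain.

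Let $S$ consist of the remaining non-tree edges, the tree paths from $x$ to their ends, and the tree paths to the $N(\rho)$ edges leaving the hull. Then $w(S)\le(N(\rho)+6\kappa)\rho$. Let $A$ be the set of all other edges in the hull.

Deleting $A$ merges no two faces of $K$ that lie outside the hull. Indeed, deleting the forest edges and everything inside plain faces attaches each plain face to exactly one outside face. What is left of $A$ then forms pendant trees.

Let $t$ be one of the at most $\kappa^2$ values of the tension. Group the faces of $K$ by merging across the edges of $A$ with tension at most $t$. Give each group the label of its outside face, if it has one, and otherwise the label of any member. No label moves farther than $\kappa t$. Optimality gives
$$t\,w\{e\in A:\tau(e)=t\}\le 2\kappa t\,\bigl(w(S)+w\{e\in A:\tau(e)>t\}\bigr).$$
Taking the values of $t$ in decreasing order, we get $w(A\cup S)\le(1+2\kappa)^{\kappa^2}w(S)$. The leaving edges contribute at most $N(\rho)\rho$ more to $\nu(\rho)$. □

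Call an interval $(2^{i-1},2^i]$ a *shell*, and call it *occupied* if it contains some $|v|$. Proposition 5.1 has two consequences.

(5.1) $\nu(\rho/2)\le2^{-1/C}\nu(\rho)$.

(5.2) If $h$ occupied shells lie wholly above $\rho$, then $\nu(\rho)\le(4C)^{h+1}\rho$.

For (5.1), integrate $\nu'/\nu\ge1/(C\rho)$. For (5.2), note that $\nu(\rho)/\rho\le C$ above all occupied shells. Descending through one shell at most doubles this ratio. Across a run of unoccupied shells with upper end $\rho$, the function $N$ is constant and $1+N\le2\nu(\rho)/\rho$. So the whole run multiplies the ratio by at most $2C$.

**Proposition 5.2.** *If at most $h$ shells are occupied for every choice of $x$, then the number of edges of $K$ is bounded in terms of $\kappa$ and $h$.*

**Proof.** Put $a=(4C)^{h+1}$. Every ball of radius $\rho$ about a node has length at most $a\rho$. In particular, all degrees are at most $a$.

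Given a node set of diameter $D>0$, choose a maximal subset whose pairwise distances exceed $D/10$. The balls of radius $D/20$ about the chosen nodes are disjoint, have length at least $D/20$ each, and lie in a ball of radius $2D$. So the set splits into at most $40a$ sets of diameter at most $D/5$.

Every node of the original set has another at distance at least $D/2$. This distance lies in a higher shell than any distance within the node's new set. Repeated splitting therefore ends after $h$ rounds, and there are at most $(40a)^h$ nodes. □

## 6

It remains to bound the number of occupied shells. Suppose that, for some $\kappa$, this number is unbounded over pairs $(K,x)$. Take an ultraproduct of such pairs in which it becomes infinite; see [4] for the background.

We obtain one network with hyperreal lengths and distances. It has at most $\kappa$ labels, and theorems on finite graphs and linear programs apply to it by transfer. Each node set, flow or labeling below is internal. Sequences of them are indexed by the ordinary integers.

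From now on, *finite* means bounded by an ordinary integer. We write $a=O(b)$ if $|a|\le Mb$ for some finite $M$, and $a\ll b$ if $M|a|\le b$ for every finite $M$.

Let $I$ be the set of radii with only finitely many occupied shells above them. To *shrink* $I$ is to discard its members above some $\rho_0\in I$. We will do this finitely often. The set $I$ is closed under halving, and (5.1) and (5.2) give:

(6.1) For each $\rho\in I$ we have $\nu(\rho)=O(\rho)$, and $\nu(\rho')\le\rho$ for all sufficiently small $\rho'\in I$.

Choose nodes $v_1,v_2,\dots$ from successive occupied shells, starting at the top. Their distances from $x$ eventually fall below each member of $I$.

As a connected subgraph grows one edge at a time, consider its cycle rank minus its number of faces, and its cycle rank minus its number of plain faces. Both numbers are nondecreasing and lie between $-1$ and $3\kappa$. Shrink $I$ so that both are constant on the graphs $K[B_\rho]$, $\rho\in I$. An edge that changes neither number is pendant, or splits a plain face, or cuts a plain face off an essential one. In each case a thin neighborhood of the hull changes only by an isotopy.

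A *core* is a filled connected set that contains some $B_{\rho'}$ and lies in the hull of some $B_\rho$, with $\rho',\rho\in I$. For a core $X$, let $\rho(X)$ be the least such $\rho$, and put $\nu(X)=\nu(\rho(X))$. The length of $K[X]$ is at most $\nu(X)$. By (6.1), $\rho(X)\in I$. Also $\rho(X)$ equals some $|v|$, so it lies in an occupied shell. A core is *small* when $\rho(X)$ is small in $I$.

For cores $Y\subseteq X$, thin neighborhoods of the two hulls differ by annuli, one for each boundary circle. These annuli match up the boundary circles of all cores. There are at most $2\kappa$ circles, so the annuli of one of them contain infinitely many of the $v_i$. We keep only these $v_i$ and work only with this circle, denoted $\partial X$.

The edges crossing $\partial X$ are the *ports* of $X$. They form the set $\delta X$ and are directed inward. The arcs of $\partial X$ between consecutive ports are its *corners*, and each has the label of the face containing it.

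Let $V(X,Y)$ be the set of nodes in the annulus between $\partial X$ and $\partial Y$. Let $E(X,Y)$ be the set of edges of $K[X]$ that meet this annulus. It consists of the edges within $V(X,Y)$ and the edges of $\delta Y\setminus\delta X$. These edges join every node of $V(X,Y)$ to $Y$.

We next separate the scales of the metric. Group the positive distances so that two are in the same class when each is $O(\cdot)$ of the other. Let
$$\varepsilon_1\gg\varepsilon_2\gg\dots\gg\varepsilon_s$$
be the least members of the classes, and put $\varepsilon_{s+1}=0$.

For $0\le j\le s$, the relation $d(a,b)=O(\varepsilon_{j+1})$ is an equivalence on labels. Replacing each label by a fixed representative of its class gives a labeling $f_j$, with tensions $\tau_j$. Thus $f_0$ is constant and $f_s=f$. Each $\tau_j(e)$ is zero or at least $\varepsilon_j$. For $m\ge j$ we have $\tau_m-\tau_j=O(\varepsilon_{j+1})$, uniformly over the edges. Put
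$$L_j(X)=\sum_{p\in\delta X}\tau_j(p),\qquad n_j(X)=|\{p\in\delta X:\tau_j(p)>0\}|,\qquad M_j(X,Y)=\sum_{e\in E(X,Y)}w(e)\tau_j(e).$$

A *flow* for $(X,Y)$ assigns signed values $y(e)$ to the edges of $E(X,Y)\cup\delta X$ and is conserved on $V(X,Y)$. Its *value* $L$ is the net inflow through $\delta X$. We write $\|y\|=\sum_{e\in E(X,Y)}w(e)|y(e)|$.

The graph $K$ divides the annulus into *cells*. A flow defines an *angle* $\theta$ on the cells, with values in a circle of length $L$, that changes by $y(e)$ across each edge $e$. An angle also exists if conservation fails at a single node that absorbs all of $L$. We write $|\theta-\theta'|$ for distance on the circle. When $L=0$ the circle is a point.

**Proposition 6.1.** *Let $y$ be a flow for $(X,Y)$, possibly with one such absorbing node, and suppose that $y=\tau_m$ on $\delta X$. Suppose that every corner $v$ of $Y$ has a corner $u$ of $X$ with*
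$$|\theta(u)-\theta(v)|+d(f_m(u),f_m(v))\le b.$$
*Then there is a random relabeling of unpinned faces whose expected increase in cost is at most*
$$\|y\|-M_m(X,Y)+2b\,\nu(Y)+O(\varepsilon_{m+1})\nu(X).$$
*In particular, this quantity is nonnegative. If $m=s$, every edge of $E(X,Y)$ with $y(e)=0$ gets tension zero.*

**Proof.** The angles of the corners of $X$ divide the circle into arcs of lengths $\tau_m(p)$. Cut each arc of positive length at a uniformly random point. Give each resulting piece the $f_m$-label of the corners it contains. By the triangle inequality, the expected distance between the labels of two points is at most their distance on the circle.

Label each cell according to its angle. The cells touching $\partial X$ get their $f_m$-labels, and the expected tension of each $e\in E(X,Y)$ is at most $|y(e)|$.

The remaining cells correspond to distinct faces in the hull of $X$, which are unpinned. Give these faces their new labels and keep $f$ everywhere else. Only edges of $E(X,Y)$ and $K[Y]$ are affected. A changed face that borders $K[Y]$ contains a corner of $Y$, so the edges of $K[Y]$ account for the term $2b\nu(Y)$. The difference between $f$ and $f_m$ accounts for the last term. □

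## 7

We will prove the following statement $H(j)$ by induction on $j$. After shrinking $I$, there are a number $\lambda_j$ and a finite $C_j$ such that:

(7.1) $L_j(Z)\ge\lambda_j$ for every core $Z$, with equality for arbitrarily small cores.

(7.2) If $j\ge1$, then $\lambda_j=\lambda_{j-1}+O(\varepsilon_j)$, and every core satisfies $n_j(Z)\le C_j\bigl(1+(L_j(Z)-\lambda_j)/\varepsilon_j\bigr)$.

The statement $H(0)$ holds, since $n_0=L_0=0$. Suppose $H(j)$ holds and $m\ge j$. Replacing $\tau_j$ by $\min(\tau_j,\tau_m)$ loses $O(\varepsilon_{j+1})$ on each of $n_j(Z)$ ports. So (7.2) gives, uniformly in $Z$,
$$\sum_{p\in\delta Z}\min(\tau_j(p),\tau_m(p))\ \ge\ \lambda_j+\tfrac12(L_j(Z)-\lambda_j)-O(\varepsilon_{j+1}).\tag{7.3}$$

A core is *$j$-tight* if $L_j(Z)=\lambda_j+O(\varepsilon_{j+1})$. By (7.2), $n_j$ has a single finite bound on all $j$-tight cores. By (7.3), a $j$-tight core is also tight at every lower index.

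For the rest of this section assume $H(0),\dots,H(l)$. Call a port *heavy* if $\tau_l(p)>0$. Choose a *base corner* of a core, just before a heavy port if there is one. The *$l$-word* of the core lists the $f_l$-labels of its corners from the base onward, with immediate repetitions omitted. The $l$-tight cores have only finitely many $l$-words.

Let $X\supseteq Y$ be $l$-tight cores with the same $l$-word. For a flow $y$, put
$$\operatorname{dev}_Z(y)=\sum_{p\in\delta Z}|y(p)-\tau_l(p)|,\qquad \Phi(y)=\|y\|+4\nu(Y)\operatorname{dev}_Y(y).$$
The flow is *admissible* if
$$\operatorname{dev}_X(y)=O(\varepsilon_{l+1})\quad\text{and}\quad\Phi(y)\le M_l(X,Y)+O(\varepsilon_{l+1})\nu(X).$$
Its *twist* $\alpha(y)$ is the angle at the base of $Y$ minus the angle at the base of $X$. The two cores are *$l$-aligned* if they have no heavy port, or if every admissible flow satisfies $\operatorname{dev}_Y(y)\le\varepsilon_l/8$ and $|\alpha(y)|\le\varepsilon_l/8$.

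In the next proposition, the inner end of each port of $Y$ is treated as a separate node. For a port $p$, we write $\pi(p)$ for the value of $\pi$ at its inner end.

**Proposition 7.1.** *Let $X\supseteq Y$ be $l$-aligned, let $m\ge l$ with $n_m(X)$ finite, and put $P=4\nu(Y)$. There is a function $\pi$, with $|\pi(u)-\pi(v)|\le w(uv)$ on $E(X,Y)$, that has properties (a)–(d) below. Here*
$$\Xi=M_m(X,Y)-\sum_{p\in\delta X}\tau_m(p)\pi(p)+\sum_{q\in\delta Y}\tau_l(q)\pi(q),$$
*and $Z_t$ is the filling of $Y\cup\{v\in V(X,Y):\pi(v)\le t\}$. The implied constants may depend on $X$ but not on $Y$.*

*(a) $|\pi|\le P$ on $\delta Y$, and $|\pi|\le\nu(Z)+P$ on $\delta Z$ for cores $Y\subseteq Z\subseteq X$. Also $\pi(v)\ge|v|-5\nu(Y)$ on $V(X,Y)$, and every $Z_t$ is a core.*

*(b) $-O(\varepsilon_{l+1})\nu(X)\le\Xi\le O(\varepsilon_{l+1})\nu(Y)+O(\varepsilon_{m+1})\nu(X)$.*

*(c) $\displaystyle\int_P^{P+\nu(X)}\bigl(L_m(Z_t)-L_m(X)\bigr)\,dt\le\Xi+O(\varepsilon_{l+1})\nu(Y)$.*

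*(d) If $l=s$, then $V(X,Y)$ induces a forest.*

**Proof.** Minimize $\Phi$ over the flows with $y=\tau_m$ on $\delta X$. Choose a minimizer $y^*$ with the fewest nonzero edges. Its support within $V(X,Y)$ is a forest, since otherwise we could push flow around a cycle until an edge vanished.

The dual linear program maximizes
$$\sum_{p\in\delta X}\tau_m(p)\pi(p)-\sum_{q\in\delta Y}\tau_l(q)\pi(q)$$
subject to the edge constraints and $|\pi(q)|\le P$ on $\delta Y$. For an optimal $\pi$ we have $\Xi=M_m(X,Y)-\Phi(y^*)$. We may raise $\pi$ so that
$$\pi(v)=\min_{q\in\delta Y}\bigl(\pi(q)+\operatorname{dist}(v,q)\bigr),$$
where distances are measured in $E(X,Y)$. This gives (a).

Say that $t$ *splits* an edge of $E(X,Y)$ if exactly one of its ends has $\pi\le t$. Put
$$\xi(t)=\tau_m\{e:t\text{ splits }e\}+\tau_m\{p\in\delta X:\pi(p)\le t\}+\tau_l\{q\in\delta Y:\pi(q)>t\}-L_m(X).$$
This vanishes for $t\ge P+\nu(X)$. An edge $e$ is split by a set of values of measure at most $w(e)$. Also $L_m(X)-L_l(Y)=O(\varepsilon_{l+1})$. Therefore
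$$\int_{-P}^{\infty}\xi(t)\,dt\le\Xi+O(\varepsilon_{l+1})P.$$

Every port of $Z_t$ is counted in one of the first three terms of $\xi(t)$. Since $L_m(X)=\lambda_l+O(\varepsilon_{l+1})$, inequality (7.3) gives $\xi(t)\ge-O(\varepsilon_{l+1})$ for all $t$. For $t\ge P$ the third term is absent, so $\xi(t)\ge L_m(Z_t)-L_m(X)$. This proves (c) and the lower bound in (b). That lower bound shows that $y^*$ is admissible.

We claim that Proposition 6.1 applies to $y^*$ with
$$b=2\operatorname{dev}_Y(y^*)+O(\varepsilon_{l+1}).$$
If there is no heavy port, this is clear, since the whole circle has length $O(\varepsilon_{l+1})$. So suppose there is one.

Some corner $u$ of $X$ and some corner $v$ of $Y$ have the same angle. To see this, consider the cells reachable from $\partial X$ by crossing zero-flow edges within $V(X,Y)$. If none of them touched $\partial Y$, their frontier would be a nonempty even subgraph of the support forest.

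For a corner $z$ of either core, let $A(z)$ be the sum of $\tau_l$ over the ports from the base to $z$. The equality $\theta(u)=\theta(v)$ shows that $\alpha(y^*)$ is within $\operatorname{dev}_Y(y^*)+O(\varepsilon_{l+1})$ of $A(u)-A(v)$. The words agree, so $A(u)-A(v)$ is either a multiple of $L_l(X)$ or at least $\varepsilon_l$ away from every such multiple. Alignment excludes the second case. Hence
$$|\alpha(y^*)|\le\operatorname{dev}_Y(y^*)+O(\varepsilon_{l+1}).$$
Pairing each corner of $Y$ with a corner of $X$ at the same letter of the word now proves the claim.

With this $b$, the expected increase in cost in Proposition 6.1 is at most
$$-\Xi+O(\varepsilon_{l+1})\nu(Y)+O(\varepsilon_{m+1})\nu(X).$$
This proves the upper bound in (b).

If $l=s$, all error terms vanish and $\Xi\ge0$. Since $f$ is the unique optimum, the random labeling equals $f$ with probability one. All tensions of $f$ are positive, so $y^*$ is nonzero throughout $E(X,Y)$. This gives (d). □

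## 8

This section shows that aligned cores exist. Successive occupied shells may be infinitely far apart, so we must first compare the scales of the metric with the range of $I$.

Call $l\in\{1,\dots,s\}$ a *break* if some $\rho_0\in I$ satisfies $\varepsilon_{l+1}\rho_0\le\varepsilon_l\rho$ for all $\rho\in I$. Thus $s$ is a break. We declare $0$ to be a break as well. Shrinking $I$ does not affect this definition. By (6.1):

(8.1) If $l\ge1$ is a break, every sufficiently small core $X$ has $\varepsilon_{l+1}\nu(X)\ll\varepsilon_l\rho$ for all $\rho\in I$.

(8.2) If $l$ is the largest break not exceeding $j$, and $\rho\in I$, then every sufficiently small core $Y$ has $\varepsilon_{l+1}\nu(Y)\le\varepsilon_{j+1}\rho$.

For (8.2), apply the failure of the break condition at $j,j-1,\dots,l+1$ in turn.

**Proposition 8.1.** *Let $l$ be a break and assume $H(0),\dots,H(l)$. Every sequence of $l$-tight cores that become arbitrarily small has an infinite nested subsequence whose members are pairwise $l$-aligned.*

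The idea is that repeated twisting would let all heavy ports reach one node away from $x$ at almost no extra cost. Joining them at that node would then improve the solution.

**Proof.** We use induction over the breaks. The case $l=0$ is trivial. Let $l'$ be the preceding break. Pass to a nested subsequence whose members are pairwise $l'$-aligned, satisfy (8.1), and have the same $l$-word. Let $r$ be their number of heavy ports and $L$ their common value of $L_l$. If $r=0$ we are done. Otherwise $r\ge2$.

By (7.1) and the max-flow min-cut theorem, any two members have a flow $y^0$ of value $\lambda_l$ with $|y^0|\le\tau_l$. Here a cut contains the ports of a core, obtained by taking its inner component and filling it. On any member $Z$ between the two, including the two themselves,
$$\operatorname{dev}_Z(y^0)=L-\lambda_l=O(\varepsilon_{l+1}).$$
So $y^0$ restricts to an admissible flow for every such pair of members. We call $y^0$ a *reference flow*.

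*Step 1: Admissible flows nearly follow one potential.* Take finitely many members $X_1\supseteq\dots\supseteq X_N$, and $\rho\in I$ with $4\rho\le\nu(X_N)$. Choose a much later member $Y$ with $\nu(Y)\le\rho$. Apply Proposition 7.1 to $X_1,Y$, with $l'$ in place of $l$ and with $m=l$. For $Z\supseteq Z'$ among these cores, put
$$\Pi(Z)=\sum_{p\in\delta Z}\tau_l(p)\pi(p),\qquad\Gamma(Z,Z')=M_l(Z,Z')-\Pi(Z)+\Pi(Z').$$
The quantity $\Gamma$ is additive over consecutive annuli. By Proposition 7.1(b), (8.1) and (8.2), we can choose $Y$ so that $\Gamma(X_1,Y)\le2\varepsilon_l\rho$.

Define the *slack* of a flow for $(Z,Z')$ by
$$\sigma(y)=\sum_{uv\in E(Z,Z')}\bigl(w(uv)|y(uv)|-y(uv)(\pi(u)-\pi(v))\bigr).$$
Every term is nonnegative. If $y$ is admissible, conservation and (8.1) give
$$\sigma(y)+\Bigl(4\nu(Z')-\max_{\delta Z'}|\pi|\Bigr)\operatorname{dev}_{Z'}(y)\le\Gamma(Z,Z')+\varepsilon_l\rho.$$
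By Proposition 7.1(a), the factor in parentheses is nonnegative, and it is at least $2\nu(Z')$ when $Z'\ne Y$.

Applying this to a reference flow gives $\Gamma\ge-\varepsilon_l\rho$ for every pair. By additivity, $\Gamma(X_i,X_{i'})\le4\varepsilon_l\rho$. Hence every admissible flow for $(X_i,X_{i'})$ satisfies
$$\sigma(y)+2\nu(X_{i'})\operatorname{dev}_{X_{i'}}(y)\le5\varepsilon_l\rho.\tag{8.3}$$
Since $\rho$ can be arbitrarily small in $I$, we have $\operatorname{dev}_{X_{i'}}(y)\ll\varepsilon_l$. So only the twist can prevent alignment.

*Step 2: Small twists in one direction.* If the proposition fails, Ramsey's theorem lets us assume that every pair has an admissible flow with $|\alpha|>\varepsilon_l/8$.

Let $\tau^*$ be the largest value of $\tau_l$ on a port. Take a reference flow through a large finite number of members. Its circle has length at most $r\tau^*$. So a fraction $1/(4r)$ of the base corners have angles within one arc of length $\tau^*/4$.

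Every pair of these members has an admissible flow with
$$\varepsilon_l/8\le|\alpha|\le\tau^*/4.\tag{8.4}$$
Indeed, if the reference flow twists too little, take a suitable convex combination of it and the flow supplied above. Admissibility is preserved, and $|\alpha|$ varies continuously.

By the finite Ramsey theorem there are $r$ members, renamed $X_1,\dots,X_r$, whose consecutive pairs have flows satisfying (8.4) with twists of the same sign. Fix these flows. Choose $\rho'\in I$ with $B_{\rho'}\subseteq X_r$, and apply Step 1 to these members with $\rho<\rho'/(85r+13)$.

*Step 3: All heavy ports reach one port.* Let $y$ be the chosen flow for $(X_i,X_{i+1})$. Number the heavy ports cyclically from $0$, where port $0$ has tension $\tau^*$. Up to errors $\ll\varepsilon_l$, the heavy ports of $X_i$ cover consecutive arcs $J_0,\dots,J_{r-1}$ of the circle, of lengths given by $\tau_l$. Those of $X_{i+1}$ cover the arcs $J_a+\alpha$.

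For a point $t$ of the circle, let $y_t(e)$ be the signed number of times the angle passes $t$ as it changes by $y(e)$ across $e$. Then $y_t$ is an integer flow of value 1 that agrees in sign with $y$. Moreover $\int y_t\,dt=y$, so $\int\sigma(y_t)\,dt=\sigma(y)$. Outside a set of $t$ of measure $\ll\varepsilon_l$, the flow $y_t$ uses exactly one port of each core, and these ports are heavy.

Suppose $J_a$ and $J_{a'}+\alpha$ overlap in length at least $\varepsilon_l/16$. Let $p$ be port $a$ of $X_i$ and $q$ port $a'$ of $X_{i+1}$. A set of $t$ of measure at least $\varepsilon_l/17$ gives unit flows from $p$ to $q$. By (8.3), one of them has slack at most $85\rho$. So it contains a path from the inner end of $p$ to the inner end of $q$, of length at most
$$\pi(p)-\pi(q)+85\rho.$$
This path is empty if $p=q$, and otherwise ends with the edge $q$.

By symmetry assume $\alpha<0$, and write $J_r=J_0$. By (8.4), $J_0-\alpha$ overlaps $J_0$ in more than $\varepsilon_l/16$. For $0<a<r$, the last part of $J_a-\alpha$, of length $\varepsilon_l/8$, lies in $J_{a+1}\cup\dots\cup J_r$. It meets at most two of these arcs, so it overlaps one of them in at least $\varepsilon_l/16$. Thus in each annulus port $0$ can stay in place, and every other port can advance without passing port $0$.

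After $r-1$ annuli, every heavy port $p$ of $X_1$ has a walk to port $0$ of $X_r$. Call that edge $q$, and let $z$ be its outer end. Since $r\ge2$, one of these walks is nonempty. Hence $q\notin\delta X_1$, and every walk ends with $q$. Deleting this last edge leaves a walk to $z$ of length at most $\pi(p)-\pi(z)+85r\rho$.

*Step 4: The improvement.* Send $\tau_l(p)$ along the walk from each heavy port $p$, and let $z$ absorb the total. Proposition 6.1 applies to $X_1,Y$ with $m=l$ and $b=L$, because their words agree. It gives
$$M_l(X_1,Y)\le\Pi(X_1)-L\pi(z)+(85r+3)L\rho.$$
On the other hand, $\Gamma(X_1,Y)\ge-\varepsilon_l\rho$ and $\Pi(Y)\le4L\rho$, so
$$M_l(X_1,Y)\ge\Pi(X_1)-5L\rho.$$
Thus $\pi(z)\le(85r+8)\rho$. By Proposition 7.1(a), $|z|\le(85r+13)\rho<\rho'$. This puts $z$ in $X_r$, a contradiction. □

## 9

We now carry out the induction and finish the proof.

**Proposition 9.1.** *Assume $H(0),\dots,H(j)$, where $j<s$. After shrinking $I$, every $j$-tight core $X$ has the following properties.*

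*(a) There is a $j$-tight core $Z\subseteq X$ with $\rho(Z)\le\rho(X)/2$ and $\delta Z\setminus\delta X$ finite.*

*(b) Suppose $n_{j+1}(X)$ is finite and $X$ minimizes $L_{j+1}$ among the cores it contains. Then for each ordinary real $\eta>0$ there is a core $Z$ with $\rho(Z)\le\rho(X)/2$ and $L_{j+1}(Z)\le L_{j+1}(X)+\eta\varepsilon_{j+1}$.*

**Proof.** Let $l$ be the largest break not exceeding $j$. Every sufficiently small $j$-tight core is $l$-aligned with arbitrarily small cores. Otherwise a rapidly decreasing sequence of exceptions would contradict Proposition 8.1. Shrink $I$ accordingly.

Apply Proposition 7.1 to $X$ and a small aligned core $Y$. Use $m=j$ for (a) and $m=j+1$ for (b), and put $\eta=1$ in case (a). By (8.2) we can choose $Y$ so that $5\nu(Y)\le\rho(X)/8$ and
$$\int_P^{P+\nu(X)}\bigl(L_m(Z_t)-L_m(X)\bigr)\,dt\le O(\varepsilon_{m+1})\nu(X)+\frac{\eta\,\varepsilon_{j+1}\rho(X)}{16}.$$
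For $t\in[\rho(X)/8,\rho(X)/4]$, Proposition 7.1(a) gives $\rho(Z_t)\le\rho(X)/2$. Recall that $\nu(X)=O(\rho(X))$.

In case (b) the integrand is nonnegative. Averaging over this interval gives the result, since $\varepsilon_{j+2}\ll\varepsilon_{j+1}$.

In case (a) the integrand differs by $O(\varepsilon_{j+1})$ from the nonnegative function $L_j(Z_t)-\lambda_j$. So this function has average $O(\varepsilon_{j+1})$ on the interval. The edges of $\delta Z_t\setminus\delta X$ are split by $t$, so their number has average at most $8\nu(X)/\rho(X)$, which is finite. Some $t$ is within three times both averages. □

**Proposition 9.2.** *$H(j)$ holds for $0\le j\le s$.*

**Proof.** Assume $H(0),\dots,H(j)$, where $j<s$.

We first find arbitrarily small $j$-tight cores with finitely many ports. Start with a small $j$-tight core $X$, and choose $\rho'\in I$ with $B_{\rho'}\subseteq X$. Each application of Proposition 9.1(a) moves the radius to a lower occupied shell. So finitely many applications give a $j$-tight core $Z$ with $\rho(Z)\le\rho'/2$ and $\delta Z\setminus\delta X$ finite. Every edge of $\delta Z\cap\delta X$ is counted by $N(\rho)$ throughout $[\rho'/2,\rho']$, so there are at most $2\nu(\rho')/\rho'$ such edges. Thus $\delta Z$ is finite, and
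$$L_{j+1}(Z)\le\lambda_j+O(\varepsilon_{j+1}).\tag{9.1}$$

By (7.3), every core satisfies
$$L_{j+1}(Z)\ge\lambda_j+\tfrac12(L_j(Z)-\lambda_j)+\varepsilon_{j+1}\bigl(n_{j+1}(Z)-n_j(Z)\bigr)-O(\varepsilon_{j+1}).$$
In particular, every core satisfying (9.1) is $j$-tight. Together with (7.2), the inequality also gives a finite $C'$ such that, for every core,
$$n_{j+1}(Z)\le C'\bigl(1+\max\{0,L_{j+1}(Z)-\lambda_j\}/\varepsilon_{j+1}\bigr).\tag{9.2}$$
Hence, for each finite $M$, the function $L_{j+1}$ takes only finitely many values below $\lambda_j+M\varepsilon_{j+1}$.

It follows that
$$\Lambda(\rho)=\min\{L_{j+1}(Z):\rho(Z)\le\rho\}$$
exists for every $\rho\in I$ and equals $\lambda_j+O(\varepsilon_{j+1})$. A minimizer $X$ satisfies the hypotheses of Proposition 9.1(b). So
$$\Lambda(\rho(X)/2)\le\Lambda(\rho)+\eta\varepsilon_{j+1}$$
for every ordinary real $\eta>0$. Finitely many such steps pass any given $\rho'<\rho$ in $I$. Therefore
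$$0\le\Lambda(\rho')-\Lambda(\rho)\ll\varepsilon_{j+1}.$$

Below $\rho$, the monotone function $\Lambda$ thus takes only finitely many values. Shrink $I$ so that it is constant, and call its value $\lambda_{j+1}$. Then (7.1) holds, and (7.2) follows from (9.2). □

**Proof of Proposition 4.1.** By $H(s)$ and Proposition 8.1, there is a nested sequence of pairwise $s$-aligned cores that become arbitrarily small. They all have the same finite number $r$ of ports. Let $X$ be the first. Choose a later member $Y$ so that $V(X,Y)$ contains more than $6r$ of the nodes $v_i$.

By Proposition 7.1(d), $V(X,Y)$ induces a forest. At most $2r$ edges leave it, so
$$\sum_{v\in V(X,Y)}(\deg v-2)\le2r.$$
It therefore has at most $2r$ nodes of degree at least 3, and their degrees sum to at most $6r$. Its other nodes are subdivision nodes, no two of which are adjacent. So there are at most $(6r+2r)/2=4r$ of them. Thus $|V(X,Y)|\le6r$, a contradiction.

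The supposition at the start of Section 6 is therefore false, and the number of occupied shells is bounded in terms of $\kappa$. Proposition 5.2 completes the proof, and with it the proofs of Theorems 2.1 and 2.2. □
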